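# A SHORT PROOF OF THE PERFECT PREDICTION THEOREM FOR HIERARCHICAL MODELS OF DETERMINISTIC POMDP ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

In a hierarchical model of a partially observable Markov decision process (POMDP), an upper layer should be able to skip what the lower layers already handle. Itoh, Fukumoto, Wakuya and Furukawa proved that, in a deterministic environment without action-observation loops, a second layer can skip every predictable and predictably reversible transition of the first, and still complete it to a perfect predictor. Their proof partitions the joint space of states and beliefs into blocks and develops the structure of these blocks. In this paper, we prove the same theorem without any partition. The second layer simply records where the agent was when that layer last acted. A short lemma on closed paths and a one-line calculation show that this record suffices.

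**Keywords:** deterministic POMDPs, hierarchical models, finite state machines, perfect prediction.

## 1. Introduction

A deterministic POMDP (Littman, 1996; Bonet, 2009) is a finite environment in which a hidden state and an action determine the next state and the observation. Itoh *et al.* (2015) proposed modeling such an environment by a stack of finite state machines (FSMs), learned from the bottom up. Each new layer stays idle during the so-called OPM transitions of the layers below, so these transitions can be deleted from its training data.

The method rests on their Theorem 3, which we call the *perfect prediction theorem*. It says that, if the environment has no action-observation loops, then some second layer achieves perfect prediction in spite of this idleness.

The original proof groups state-belief pairs into *x-blocks*, the components of an undirected graph of OPM transitions. It shows that OPM transitions are reversible on beliefs, and uses an iteration argument to exclude certain directed paths. It then lifts reversibility to state-belief pairs, passes from undirected to directed connectivity, and concludes that no belief occurs twice in a block. Finally, it numbers the blocks and inverts the resulting coordinate map to obtain a layer that tracks the current block.

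In this paper, we use a different second layer, given by two explicit formulas. Of the structure theory above, we need only a condensed form of the iteration argument (Lemma 1). The rest is replaced by the single line (5). We assume no result of the original paper, and its theorem on full observability also follows at once from Lemma 1.

Section 2 describes earlier work, and Section 3 supplies the definitions. The complete proof is in Sections 4.2 and 4.3. Section 4.4 adds a supplement on the size of the second layer, and Section 5 concludes.

## 2. Related work

The closest work is that of Itoh *et al.* (2015), which contains the only earlier proof known to us. The setting and the main theorem are theirs. Our Lemma 1 is essentially the intermediate claim (\*) in the proof of their Lemma A2, and the first half of (5) corresponds to their reversal of a single transition. Our contribution is the second layer that makes the block structure unnecessary, together with its direct verification.

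The idea behind (5) is classical: when closed paths act trivially and return paths exist, the effect of a path depends only on its endpoints. It appears in the theory of balanced signed and gain graphs (Harary, 1953; Zaslavsky, 1989) and in that of locally trivial categories (Tilson, 1987). A recent formulation for predictive states is given by Wang (2026, Theorem O.1). We borrow this idea and prove the instance that we need.

Lifting visible paths to hidden states is also familiar in research on agents. Weinstein and LaValle (2024) use covering spaces to describe environments that a robot cannot tell apart. Zhang *et al.* (2026) study POMDPs in which every visible transition permutes a hidden mode, and express the minimal memory as the largest number of hidden classes over one observation. Our supplementary Theorem 3 has the same form. Their setting differs in that the permutation structure is assumed and the memory may be updated at every step.

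## 3. Problem setup

This section recalls the setting of Itoh *et al.* (2015).

**3.1. Environment.** An environment $E$ has finite sets $S$, $A$ and $O$ of states, actions and observations, and an initial state. Taking action $a$ in state $s$ produces the observation $\gamma(s,a)$ and leads to the state $\delta(s,a)$.

For an action-observation sequence $q=(a_1,o_1,\dots,a_k,o_k)$ with $k\ge1$, the notation $s\to_q s'$ means that the actions $a_1,\dots,a_k$ lead from $s$ to $s'$ and produce $o_1,\dots,o_k$.

**Definition 1.** (*ao-loop*) A *1st-order ao-loop* is a configuration $s\to_q s'\to_q s'$ with $s\ne s'$. For $n\ge2$, an *$n$-th-order ao-loop* is a cycle $s_1\to_q\cdots\to_q s_n\to_q s_1$ through $n$ distinct states. In both cases, every arrow carries the same $q$.

**3.2. Agent.** The agent's model consists of two FSMs.

**3.2.1. Layer 1.** The machine $M^1$ has a finite set $B^1$ of *beliefs*, an initial belief, an update function $U^1:B^1\times A\times O\to B^1$ and a prediction function $P^1:B^1\times A\to O$. We write $s(t)$ and $b^1(t)$ for the state and the belief at time $t$. Action $a$ changes the *extended state* $(s,b)\in S\times B^1$ to
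$$\bigl(\delta(s,a),\;U^1(b,a,\gamma(s,a))\bigr).$$

The theorems concern times after the agent has fallen into a strongly connected region $R$ of extended states. As in the original paper, this means a non-transient component, so no action leads out of $R$. We fix $R$ and put
$$S_b:=\{s\in S \mid (s,b)\in R\}.$$

**Definition 2.** (*OP and OPM transitions*) Let $S_b\neq\emptyset$. If $\gamma(s,a)$ has the same value $o$ for all $s\in S_b$, then $(b,a)$ causes an *observation-predictable (OP) transition* from $b$ to $b'=U^1(b,a,o)$, labeled $(a,o)$. It is an *OPM transition* if there is also an OP transition from $b'$ to $b$.

**3.2.2. Layer 2.** The machine $M^2$ has a finite belief set $B^2$ and an initial belief $b_0^2$. Its inputs are the pairs $(b,a)$ that can occur, which form a set $A^2\subseteq B^1\times A$. Its update and prediction functions are $U^2:B^2\times A^2\times O\to B^2$ and $P^2:B^2\times A^2\to O$.

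The layers collaborate by the following rule, which is Algorithm 2 of the original paper. Suppose that their beliefs are $b$ and $b^2$, that action $a$ is taken, and that $o$ is then observed.

- If $(b,a)$ causes an OPM transition, the model predicts $P^1(b,a)$, and layer 2 keeps its belief.
- Otherwise, the model predicts $P^2(b^2,(b,a))$, and layer 2 moves to $U^2(b^2,(b,a),o)$.

In either case, layer 1 moves to $U^1(b,a,o)$.

**3.3. Goal.** To look several steps ahead, the model feeds its own predictions to the update functions.

**Definition 3.** (*Perfect prediction*) The model performs *perfect prediction* at time $t$ if, for every finite sequence of actions starting at $t$, all the predicted observations are correct.

By induction on the length of the sequence, it is enough to check that every one-step prediction is correct when the updates receive the true observations.

## 4. Proof of the perfect prediction theorem

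**4.1. Overview.** Imagine a building with identical corridors, in which layer 1 knows the position along a corridor but not the floor. When the agent enters a corridor, layer 2 records "second floor, position 1" and becomes idle. The agent wanders back and forth, and layer 2 is next consulted at position 4.

Layer 2 has missed the actual route. It therefore pretends that the agent took a standard route from position 1 to position 4, say three steps to the right, and simulates that route from its record. We show that this pretense always yields the true state.

**4.2. Closed paths.** An *OP path* is a possibly empty chain of consecutive OP transitions between beliefs. An *OPM path* is one made of OPM transitions. We write $sp$ for the state reached from $s$ by the actions of a path $p$, and we concatenate paths from left to right.

Let $p$ be a nonempty OP path from $b$ to $b'$, and let $q$ be its sequence of labels. Then
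$$s\to_q sp\quad\text{and}\quad sp\in S_{b'}\qquad\text{for every } s\in S_b. \tag{1}$$
For one transition, this is Definition 2 together with the fact that no action leaves $R$. Longer paths follow by concatenation.

**Lemma 1.** *Let $E$ have no ao-loops. If $p$ is an OP path from $b$ to $b$, then $sp=s$ for every $s\in S_b$.*

*Proof.* We may assume that $p$ is nonempty, so that (1) applies. Let $D:=\{s\in S_b\mid sp\ne s\}$. If $s\in D$, then $sp\in D$, since otherwise $s\to_q sp\to_q sp$ would be a 1st-order ao-loop. Thus $s\mapsto sp$ maps the finite set $D$ into itself with no fixed point. If $D$ were nonempty, this map would have a cycle of some length $n\ge2$, which would be an $n$-th-order ao-loop. ■

Full observability (Itoh *et al.*, 2015, Theorem 2) is an immediate consequence. It holds even with OP in place of OPM.

**Theorem 1.** *Let $E$ have no ao-loops, and let $M^1$ be any FSM. Suppose that the agent is in $R$ at time $t_1$ and that its transitions at times $t_1,\dots,t_2$ are all OP. Then $s(t_i)\ne s(t_j)$ implies $b^1(t_i)\ne b^1(t_j)$ for all $t_i,t_j\in[t_1,t_2+1]$.*

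*Proof.* If $b^1(t_i)=b^1(t_j)$, the transitions between these times form a closed OP path, so $s(t_i)=s(t_j)$ by Lemma 1. ■

**4.3. Making $M^2$.** We can now prove the main theorem (Itoh *et al.*, 2015, Theorem 3).

**Theorem 2.** *Let $E$ have no ao-loops, and let $M^1$ be any FSM whose prediction is correct at every OPM transition. For every time $t$ after the agent has fallen into $R$, there is an FSM $M^2$ that, started at $t$ and collaborating with $M^1$ as in Section 3.2.2, performs perfect prediction at time $t$.*

*Proof.* For each pair $c,b\in B^1$, fix an OPM path $w_{cb}$ from $c$ to $b$. If there is none, let $w_{cb}$ be the empty action sequence. Put $B^2:=S\times B^1$ and $b_0^2:=(s(t),b^1(t))$, and define
$$P^2\bigl((z,c),(b,a)\bigr):=\gamma(zw_{cb},a), \tag{2}$$
$$U^2\bigl((z,c),(b,a),o\bigr):=\bigl(\delta(zw_{cb},a),\;U^1(b,a,o)\bigr). \tag{3}$$

We show by induction that, whatever actions are taken from time $t$ on, the extended state $(s,b)\in R$ and the belief $(z,c)$ of layer 2 satisfy
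$$z\in S_c\quad\text{and}\quad s=zu\ \text{ for some OPM path $u$ from $c$ to $b$}, \tag{4}$$
and that every prediction is correct. At time $t$, (4) holds with $u$ empty. Suppose that it holds at some time, and that action $a$ is taken.

If $(b,a)$ causes an OPM transition, then $M^1$ predicts correctly and $(z,c)$ is unchanged. Appending this transition to $u$ preserves (4).

Otherwise, layer 2 acts. Every transition of $u$ has an OP transition in the opposite direction, so there is an OP path $r$ from $b$ to $c$. Applying Lemma 1 to the closed paths $ur$ and $rw_{cb}$ gives
$$sr=zur=z,\qquad\text{and hence}\qquad zw_{cb}=srw_{cb}=s. \tag{5}$$
Therefore (2) is the true observation, and (3) is the true next extended state. That extended state lies in $R$, so (4) holds again with $u$ empty. ■

Note that the OPM condition served only to provide the return path $r$. The same proof therefore lets layer 2 skip any set of OP transitions that $M^1$ predicts correctly, provided that each of them lies on a closed OP path. This covers, for example, a predictable one-way ring.

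**4.4. Size of $M^2$.** Theorem 2, like the original statement, places no bound on $|B^2|$. The original construction uses one belief per x-block, which can be fewer than the $|S||B^1|$ beliefs used above. The following supplement shows that our approach also yields a small machine.

**Theorem 3.** *In Theorem 2, $M^2$ can be chosen with $m:=\max_b|S_b|$ beliefs. This number is minimal if, for each $b$, any two distinct states of $S_b$ produce different observations under some action sequence.*

*Proof.* See Appendix. ■

The idea is to number the states of each $S_b$ in such a way that OPM transitions preserve the numbers. Since an x-block contains each belief at most once, $m$ never exceeds the number of x-blocks.

## 5. Conclusion

We have reproved the perfect prediction theorem of Itoh *et al.* (2015) under its original hypotheses. Without ao-loops, closed predictable paths fix the hidden state. A layer that has been idle can therefore replace the route it missed by any OPM route with the same endpoints. Since $M^1$ is arbitrary and a stack of FSMs is again an FSM, the argument applies to higher layers as well.

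As in the original paper, the theorem asserts that a perfect layer exists. How to find one efficiently from experience is a separate question, which we have not addressed.

## Appendix

This appendix proves the supplement of Section 4.4. Theorems 1 and 2 do not depend on it.

### A1. Proof of Theorem 3

*Proof.* Let $u$ be an OPM path from $c$ to $b$, and let $r$ be an OP return path. By Lemma 1, $z\mapsto zu$ is a bijection from $S_c$ to $S_b$, with inverse $s\mapsto sr$. By the calculation (5), this bijection equals $z\mapsto zw_{cb}$, whichever $u$ is chosen.

An OP transition opposite to an OPM transition is itself OPM. Hence being joined by an OPM path is an equivalence relation on the beliefs occurring in $R$. In each class, choose a belief $c$ and number the elements of $S_c$ from $1$ to $|S_c|$. For $b$ in that class and $z\in S_c$, let $\nu(zw_{cb},b)$ be the number of $z$. This defines a map $\nu:R\to\{1,\dots,m\}$ that is injective in $s$ for each fixed $b$. An OPM transition $e$ from $b$ to $b'$ preserves $\nu$, because $zw_{cb}e=zw_{cb'}$.

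Put $B^2:=\{1,\dots,m\}$ and $b^2_0:=\nu(s(t),b^1(t))$. For $(s,b)\in R$, set
$$P^2\bigl(\nu(s,b),(b,a)\bigr):=\gamma(s,a),$$
$$U^2\bigl(\nu(s,b),(b,a),o\bigr):=\nu\bigl(\delta(s,a),\,U^1(b,a,\gamma(s,a))\bigr),$$
and choose all other values arbitrarily. These functions are well defined by the injectivity above. The belief of layer 2 always equals $\nu$ of the current extended state: an OPM transition changes neither quantity, and at any other step $U^2$ assigns the new value. Hence every prediction is correct.

For minimality, we use the standard distinguishability argument (Moore, 1956). Take $b$ with $|S_b|=m$. Since $R$ is strongly connected, each $(s,b)$ with $s\in S_b$ is reached by some action sequence starting at time $t$. If a perfect model had $|B^2|<m$, two of these sequences would end in different states but with the same beliefs in both layers. The model would then make the same predictions along a continuation that distinguishes the two states, which is a contradiction. ■
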